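# The memory–computation trade-off in a binary autoencoder with random binary weights

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder maps $n$ uniform $\pm1$ inputs to $m$ hidden threshold neurons through independent random $\pm1$ weights. The neurons share one fixed threshold, and a constant fraction of them is active. The decoder is one layer of sigma-pi neurons of order $d$, whose real weights may depend on the encoder in any way. For fixed $d$, and $m/n\to\infty$ with $m/n=n^{o(1)}$, the least possible bit error is shown to be $\exp(-(\kappa_d/2+o(1))m/n)$. The constant $\kappa_d$ is explicit and grows like $d^{3/2}$. Hence the mean number of wrong bits passes from infinity to zero at the sharp width $2n\ln n/\kappa_d$. If every input must be reconstructed, the trade-off disappears: for each $\gamma<1/9$, all orders from $1$ to $n^\gamma$ need width $\Theta(n^2)$. In contrast, three ordinary threshold layers with skip connections need only width $O(n^{5/3})$. All statements hold with high probability over the encoder.

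## 1 Introduction

A neural circuit can spend its resources on more neurons or on more capable ones. The olfactory system of the fruit fly illustrates the first choice, since it expands its input through random synapses into a much larger layer [2]. Nonlinear dendrites illustrate the second. Their standard model is the sigma-pi neuron [3], which thresholds a polynomial of its inputs. The degree of the polynomial is called the order [4].

Osaulenko [1] compared the two choices in a binary autoencoder with random binary weights. In his experiments a wide enough hidden layer gave zero reconstruction error, and a decoder with pairwise products preserved more information than a linear one. He conjectured a *memory–computation trade-off*: neuron complexity can replace network size. How many hidden neurons is a given order worth? How does the answer depend on sparsity? Is it the same for a typical input and for all inputs?

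This paper answers these questions for the $\pm1$ version of the model with a fixed threshold. For typical inputs the critical width is found exactly, at every fixed order and sparsity. At large order it is inversely proportional to $d^{3/2}$. For all inputs, even an order that grows as a small power of $n$ saves at most a constant factor, while two additional layers save a power of $n$.

The lower bounds cover every choice of decoder weights, so no learning rule can improve on them. The main text states and explains the results. The appendix contains the proofs.

## 2 The sigma-pi model

Let $x$ be uniform on $\{\pm1\}^n$, and let $W\in\{\pm1\}^{m\times n}$ have independent uniform entries. The hidden layer and the output are

$$y=\operatorname{sign}(Wx-t),\qquad x^r_j=\operatorname{sign}P_j(y).$$

Here each $P_j$ is a real multilinear polynomial of degree at most $d$, and $\operatorname{sign}0=1$. The threshold is an integer $t\equiv n-1\pmod 2$, which excludes ties in the encoder. Assume $t/\sqrt n\to\tau\in\mathbb R$. The mean fraction of active hidden neurons then tends to $\Pr(Z>\tau)$, where $Z$ is standard normal with density $\varphi$.

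The expansion ratio is $\alpha=m/n$. The error is the scaled Hamming distance, as in [1], minimized over decoders:

$$\varepsilon_d=\varepsilon_d(W)=\min_{P_1,\dots,P_n}\ \frac1n\sum_j\Pr_x(x^r_j\ne x_j).$$

Thus $\varepsilon_d=0$ means that one decoder reconstructs every input. "With high probability" (w.h.p.) refers to $W$ as $n\to\infty$.

The $\pm1$ convention is one of the model variations proposed in [1]. Unlike the thresholds in the experiments there, ours are not tuned to the input being reconstructed.

## 3 On typical inputs

Define

$$\kappa_d=\max_{\deg U\le d,\ \deg V\le d-1}\ \frac{4\varphi(\tau)^2\,V(\tau)^2}{\mathbb E\,\big(U(Z)+\operatorname{sign}(Z-\tau)V(Z)\big)^2},\tag{1}$$

where $U,V$ are polynomials in one variable, not both zero.

**Theorem 1.** *Fix $\tau$.*

*(a) Fix $d\ge1$. If $\alpha\to\infty$ and $\alpha=n^{o(1)}$, then $-\alpha^{-1}\ln\varepsilon_d\to\kappa_d/2$ in probability.*

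*(b) As $d\to\infty$, $\ \kappa_d\sim\frac{8}{3\sqrt3}\,\varphi(\tau)\,d^{3/2}$.*

A decoder can ignore hidden neurons, so $\varepsilon_d$ does not increase with $m$. This gives a sharp width.

**Corollary.** *Fix $d,\tau$ and $\nu>0$, and put $m_d=2n\ln n/\kappa_d$. The mean number $n\varepsilon_d$ of wrong bits tends in probability to $0$ if $m\ge(1+\nu)m_d$, and to $\infty$ if $m\le(1-\nu)m_d$.*

Letting first $n$ and then $d$ grow, the trade-off takes the form

$$m_d\cdot d^{3/2}\cdot\varphi(\tau)\ \sim\ \frac{3\sqrt3}{4}\,n\ln n .$$

The three factors on the left describe memory, computation and sparsity.

For a dense code ($\tau=0$), symmetry allows $U$ odd and $V$ even in (1). Solving the resulting least-squares problems gives

$$m_1=m_2=(\pi-2)\,n\ln n,\qquad m_3=m_4=\frac{6\pi^2-29\pi+32}{9\pi-28}\,n\ln n .$$

The constants are about $1.142$ and $0.406$. So pairwise products save nothing to leading order for a dense code, while triple products save a factor of about $2.8$.

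The intuition is as follows. One input bit affects only the hidden neurons that sit at the threshold. The other neurons add noise, but this noise can be predicted from a rough estimate of the input. A polynomial of degree $d$ can cancel it except in a band of width about $d^{-3/2}$ around the threshold. The main work is to show that no polynomial of the whole hidden layer does better.

## 4 On all inputs

Theorem 1 might suggest that width $n^2/d^{3/2}$ pushes the error below $2^{-n}$, and therefore to zero. This is false.

**Theorem 2.** *Fix $\tau$ and $0<\gamma<1/9$. There are $c,C>0$, depending only on $\tau$ and $\gamma$, such that each of the following holds w.h.p.*

*(a) If $m\le cn^2$, then for all $d\le n^\gamma$,*

$$\varepsilon_d\ge\exp(-C\alpha-n^{5/9})>0 .$$

*(b) If $\alpha\to\infty$, then $\varepsilon_1\le e^{-c\alpha}$. If $m\ge Cn^2$, then $\varepsilon_1=0$.*

*(c) If $m\ge Cn^{5/3}$, a decoder with three layers of linear threshold neurons and skip connections reconstructs every input. Its layers have sizes $n,m,n$.*

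Part (a) is the main statement. Parts (b) and (c) are elementary and serve for comparison.

When the width decreases by a constant factor, from $Cn^2$ to $cn^2$, the order needed for all inputs jumps from $1$ to more than $n^\gamma$. By (c), the encoder loses no information at these widths, so the obstacle lies entirely in the decoder. Also, for $n^{14/9}\le m\le cn^2$ and $1\le d\le n^\gamma$, the exponent $-\alpha^{-1}\ln\varepsilon_d$ stays between two positive constants that do not depend on $d$.

The difference from Theorem 1 comes from rare inputs that drive a few hidden neurons far from the threshold. High-degree terms become very large on such inputs. A decoder that must handle them can no longer use these terms to cancel noise.

## 5 Related works

Alemi and Abbara [5] studied a random Gaussian encoder with a trained decoder of order one. Using a mean-field approximation and the replica method, they found a storage capacity exponential in the expansion ratio. Mazumdar and Sangwan [6] proved that a linear estimator recovers a $k$-sparse binary vector from $O(k\log n)$ Gaussian sign measurements. Neither work treats higher orders.

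With Gaussian weights and unrestricted decoding, vanishing bit error is possible at a constant expansion ratio [7, 8]. Uniform recovery by iteration is also known for Gaussian weights [10]. The decoder in Theorem 2(c) is an adaptation of one step of binary iterative hard thresholding [9].

Low-degree lower bounds for estimation, such as [11, 12], concern the mean squared error of a polynomial. They do not control its sign. Lower bounds against thresholded polynomials were obtained for certain testing problems by Diakonikolas, Kane, Liu and Pittas [13]; see also [14]. Here the coefficients may depend arbitrarily on $W$, and an exact error exponent is obtained.

Several ideas in the proofs are classical. Bounding order by matching moments goes back to [4, 15]. Splitting a random feature into a low-degree part and a noise-like remainder is used in [16]. The last step for Theorem 1(b) follows Freud's method [17].

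## 6 Questions and discussion

Theorem 1 is proved for fixed order. Its formula suggests that order about $(\ln n)^{2/3}$ is needed at linear width, but the proof does not reach this range. The corollary concerns the mean number of wrong bits. It does not assert that most inputs contain a wrong bit below $m_d$.

The exponent $1/9$ is probably not optimal. What is the true order just below quadratic width? Finally, do the same laws hold for $\{0,1\}$ weights with the k-winners-take-all encoder of [1]?

## 7 Appendix

### 7.1 Mathematical analysis of one neuron

Constants $c,C$ may depend on parameters declared fixed, and $n$ is large. By symmetry it is enough to study the last bit. Indeed, a lower bound that holds w.h.p. for this bit holds w.h.p. for at least half of the bits, by Markov's inequality.

Put $N=n-1$. Write $x=(u,\sigma)$, and write row $i$ of $W$ as $(w_i,a_i)$. A *profile* is a function $F(s)$ of $s=v_1+\dots+v_N$, where $v$ is uniform on $\{\pm1\}^N$. Write $F_i=F(\langle w_i,u\rangle)$. A set as a subscript denotes a product, as in $F_S=\prod_{i\in S}F_i$. Unlabelled expectations and norms are over $u$ or $v$, and $\|\cdot\|$ is the $L^2$ norm.

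Let $\beta$ be the law of $s$, and put $\beta_0=\beta(t)=(2\varphi(\tau)+o(1))/\sqrt n$. With the profiles $\delta=1_{s=t}$ and $\eta=1_{s>t}-1_{s<t}$, the code of $(u,\sigma)$ is

$$y^\sigma_i=\eta_i+\sigma a_i\delta_i.\tag{2}$$

For $P=\sum_S\hat P(S)y_S$, put $\|P\|_*=\sum_S|\hat P(S)|$. The decoder $\operatorname{sign}P$ is wrong on the sets $\mathcal E_\sigma=\{u:\sigma P(y^\sigma)<0\}$.

Fourier level $k$ of a profile is a multiple of the elementary symmetric polynomial $e_k(v)$, which has degree $k$ in $s$. Also $e_{N-k}=\chi e_k$, where the parity $\chi=\prod_jv_j$ is determined by $s\bmod4$. Say that $F$ has *gap $k$* if its levels below $k$ and above $N-k$ vanish. Equivalently, $\mathbb E Fq=\mathbb E F\chi q=0$ for every polynomial $q(s)$ of degree less than $k$.

The *kernel* of $F$ is $K_F(v)=\sum_I\hat F(I)^2v_I$. It satisfies $\mathbb E_WF_i(u)F_i(u')=K_F(u\circ u')$, where $\circ$ is the coordinatewise product. Parseval's identity and independence of the rows give

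$$|K_F|\le\|F\|^2,\qquad \|K_F\|\le\|F\|^2\tbinom Nk^{-1/2}\ \text{ if $F$ has gap }k,\tag{3}$$

$$\mathbb E_W\Big(\mathbb E\prod_iF^{(i)}_i\Big)^2=\mathbb E\prod_iK_{F^{(i)}}.\tag{4}$$

Cauchy's estimate for $\prod_j(1+\zeta v_j)$ on the circle $|\zeta|=r$ gives

$$|e_k(v)|\le r^{-k}\exp(r|s|+r^2N/2).\tag{5}$$

Put $\rho=s/N$.

**Lemma 1.** *If $F$ has gap $2$, then $|K_F|\le C\|F\|^2(\rho^2+1/N)$.*

*Proof.* It suffices to bound $\psi_k=e_k/\binom Nk$ for $2\le k\le N/2$ and $|\rho|\le1/2$. We have $\psi_0=1$, $\psi_1=\rho$ and

$$(N-k)\psi_{k+1}=N\rho\psi_k-k\psi_{k-1}.$$

This gives the bound for $k=2,3$. It also gives $|\psi_{k+1}|\le\max(|\psi_k|,|\psi_{k-1}|)$ for $k\le N/4$. For $k>N/4$, use $\beta(s)\psi_k^2\le\mathbb E\psi_k^2=\binom Nk^{-1}$. Then $\psi_k^2\le2^N\binom N{\lceil N/4\rceil}^{-2}\le e^{-cN}$. ∎

### 7.2 The decoders

**Upper bound on the error in Theorem 1(a).** Take optimal $U,V$ in (1) with $V(\tau)=1$. Put $m_1=\lceil m/\sqrt\alpha\rceil$ and

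$$\hat u=\frac1{m_1\beta_0}\sum_{i\le m_1}y_iw_i,\qquad Z_i=\frac{\langle w_i,\hat u\rangle}{\sqrt N},\qquad P(y)=\sum_{i>m_1}a_i\big(U(Z_i)+y_iV(Z_i)\big).$$

This polynomial has degree at most $d$. Fix $x$ and take probabilities over $W$. The vectors $y_iw_i$ are independent and subgaussian, with mean $\beta_0u$. A net argument bounds the Euclidean error by $|\hat u-u|\le C\alpha^{-1/4}\sqrt N$, except with probability $e^{-n}$. Condition on first $m_1$ rows for which this holds.

For $i>m_1$, all moments of $Z_i-\langle w_i,u\rangle/\sqrt N$ tend to zero. This remains true given $\langle w_i,u\rangle=t$. In that case the coordinates of $w_i\circ u$ have mean $t/N$ and are a random permutation of fixed signs. They are therefore negatively associated [19], and Hoeffding's inequality applies separately to the positive and negative coefficients.

By (2) and the central limit theorem, the independent summands $X_i$ of $\sigma P$ satisfy

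$$\mathbb E_WX_i=\mathbb E_W\,\delta_iV(Z_i)=(1+o(1))\beta_0,\qquad \mathbb E_WX_i^2\to4\varphi(\tau)^2/\kappa_d .$$

Since $Z_i$ is subgaussian, $\Pr(|X_i|>n^{1/4})\le\exp(-n^{c})$. Truncating at this level and applying Bernstein's inequality gives

$$\Pr(\sigma P\le0)\le e^{-(\kappa_d/2-o(1))\alpha}+m\exp(-n^c).$$

The last term is negligible. Average over $x$ and the bits, and apply Markov's inequality. ∎

**Theorem 2(b).** Take $x'=\operatorname{sign}(W^Ty)$. For fixed $x,j$, the signs $x_jW_{ij}y_i$ are independent with mean $\beta_0$. So $\Pr_W(x'_j\ne x_j)\le e^{-m\beta_0^2/2}$. Markov's inequality gives the first claim, and a union bound over $x,j$ gives the second. ∎

**Theorem 2(c).** Compute $x'$ as above, then $y'=\operatorname{sign}(Wx'-t)$, and finally

$$x^r=\operatorname{sign}\big(m\beta_0x'+W^T(y-y')\big).$$

Put $k=\lceil n^{1/3}\rceil$. If $x'$ is wrong on a set $J$ of size $k$, then $\sum_iy_i\sum_{j\in J}W_{ij}x_j\le0$. The summands have mean $k\beta_0$ and subgaussian norm $O(\sqrt k)$. For fixed $x,J$ this has probability at most $\exp(-cmn^{-2/3})$.

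Now fix any deterministic pair $x,x'$ at Hamming distance less than $k$. Conditioning on the weights at the differing coordinates gives $\Pr_W(y_i\ne y_i')\le C\sqrt{k/n}$. The argument of the last sign has mean $m\beta_0x$. By Bernstein's inequality, each output is wrong with probability at most $\exp(-cmn^{-2/3})$. For $m\ge Cn^{5/3}$, both estimates survive a union bound over at most $n4^n$ choices. ∎

### 7.3 The lower bound for typical inputs

The plan is to reweight the inputs so that, for polynomials of degree $d$, the reweighting cancels the effect of the last bit. Fix $d$, a small $\nu>0$ and a large even integer $r$.

**Two profiles.** Put $\zeta=s/\sqrt N$. Restrict finitely many of the functions $\zeta^k,\eta\zeta^k,\chi\zeta^k,\chi\eta\zeta^k$ to $0<|s-t|\le M\sqrt N$. By the local central limit theorem, their Gram matrix converges to a positive definite Gaussian Gram matrix, in which $\chi$ is an independent uniform sign. So any bounded list of inner products with them is realized by a bounded profile in their span. This profile vanishes at $t$.

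Define $g$ in this way by

$$\mathbb E g\zeta^k=0\quad(k\le d),\qquad \mathbb E g\eta\zeta^k=\mathbb E\delta\zeta^k\quad(k<d),$$

with all the corresponding inner products containing $\chi$ equal to zero. Then $|g|\le Cn^{-1/2}$ and $g$ has gap $d+1$. The norm of $g$ equals the norm of the functional it represents. Hence $n\|g\|^2$ tends to (1) with the expectation restricted to $|Z-\tau|\le M$. Choose $M$ so large that eventually $n\|g\|^2\le\kappa_d+\nu$.

For a constant $D$ chosen next, the same construction gives a bounded profile $h$ with $h(t)=0$, such that $h$ and $\eta h-1$ have gap $D$.

**Truncation.** Let $R$ be a sufficiently large integer depending on $d,r$, and put $D=10R$. Let $F^\flat$ consist of the levels of $F$ below $D$ and above $N-D$. Fix a finite list of profiles of bounded norm. W.h.p., for all sets $S$ of at most $R$ rows and all choices from the list,

$$\Big|\mathbb E\prod_{i\in S}F^{(i)}_i-\mathbb E\prod_{i\in S}(F^{(i)})^\flat_i\Big|\le n^{-R}.\tag{6}$$

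To see this, replace the factors one at a time. By (3) and (4), each difference has second moment $O(n^{-D/2})$. There are $O(n^{2R})$ choices, so Chebyshev's inequality and a union bound apply.

**Derivative norms.** Call a function of $u$ *tame* if it equals $q+\chi(u)q'$ for polynomials $q,q'$ of bounded degree. Each $F^\flat_i$ is tame. Hypercontractivity [18, Chapters 9–10] states that $\|q\|_k\le C\|q\|_2$ for multilinear polynomials of bounded degree in independent bits of fixed bias, for each fixed $k$. The same inequality holds for tame functions, because $q$ and $\chi q'$ are orthogonal.

For a vector $\xi$ of functions of $u$, put

$$|\xi|^2=\sum_i\|\xi_i\|^2,\qquad \mathcal N_\xi(P)^2=\sum_S\|(\partial_SP)(\xi)\|^2.$$

Taylor's formula reads $\partial_SP(\xi+\xi')=\sum_{B\cap S=\emptyset}\xi'_B\,\partial_{S\cup B}P(\xi)$. For tame $\xi,\xi'$, the Hölder and Cauchy–Schwarz inequalities therefore give

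$$\mathcal N_{\xi+\xi'}(P)\le C(1+|\xi'|)^d\mathcal N_\xi(P),\qquad \|P(\xi+\xi')-P(\xi)\|\le C|\xi'|\,\mathcal N_\xi(P)\ \text{ if }|\xi'|\le1.\tag{7}$$

Taking $\xi'=-\xi$ shows that

$$\|P\|_*\le Cm^d\mathcal N_\xi(P)\tag{8}$$

whenever all $\|\xi_i\|\le1$. The same argument proves (8) for $\xi=y^\sigma$, whose entries are bounded. The power of $m$ in (8) does not depend on $D$. So $R$ can be chosen to make all errors from (6) below negligible, uniformly in $P$.

**Lemma 2.** *W.h.p., for both $Y=y^{\pm1}$ and all $P$ of degree at most $d$,*

$$\|P(Y)\|_r+\mathcal N_{Y^\flat}(P)\le C\|P(Y)\|.$$

*Proof.* First we bound the derivatives. We have $h^\flat=0$, $h_iY_i=(h\eta)_i$ and $(h\eta)^\flat=1$. Applying (6) to each monomial gives an integration by parts formula:

$$\mathbb E\,h_IQ(Y)=\mathbb E\,\partial_IQ(Y)+O(n^{-R}\|Q\|_*)\qquad(|I|\le2,\ \deg Q\le2d).$$

Products of polynomials are reduced using $y_i^2=1$. For $\deg Q\le d$, put $\Theta=\sum_ih_i\partial_iQ(Y)$. We have $\partial_i(Q\,\partial_iQ)=(\partial_iQ)^2$, and $\partial_i\partial_j(\partial_iQ\,\partial_jQ)=(\partial_i\partial_jQ)^2$ for $i\ne j$. Hence, up to negligible errors,

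$$\mathbb E\,\Theta Q(Y)=\sum_i\|\partial_iQ(Y)\|^2,\qquad \mathbb E\,\Theta^2\le C\sum_i\|\partial_iQ(Y)\|^2+\sum_{i\ne j}\|\partial_i\partial_jQ(Y)\|^2.$$

Put $\mu_k=\sum_{|S|=k}\|\partial_SP(Y)\|^2$, and normalize $\sum_k\mu_k=1$. Take $Q=\partial_SP$ and sum over $|S|=k$. Cauchy–Schwarz gives $\mu_{k+1}\le C\sqrt{\mu_k}+o(1)$. This forces $\mu_0\ge c$, that is,

$$\mathcal N_Y(P)\le C\|P(Y)\|.\tag{9}$$

Next we compute moments. Write $p=Y^\flat$. By (6), $\mathbb EP(Y)^k$ for $k\le r$ is, up to a negligible error, the mean of the multilinear reduction of $P^k$ evaluated at $p$. Evaluation at $p$ is integration against the signed product measure with masses $(1\pm p_i)/2$. Under this measure $y_i-p_i$ has mean zero and second moment $1-p_i^2$. Its $j$th moment is at most $(1+|p_i|)^{2j}$ in absolute value. Expand

$$P(y)=\sum_S\partial_SP(p)\,(y-p)_S.$$

For $k=2$ the integral is $\sum_S(\partial_SP(p))^2(1-p^2)_S$. Apply this to each derivative of $P$, and use tameness on the terms with a nonempty product. Up to negligible errors,

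$$\|\partial_SP(p)\|^2\le\|\partial_SP(Y)\|^2+C\sum_{S'\supsetneq S}\|\partial_{S'}P(p)\|^2.$$

Sum over sets of each size and use downward induction on the size. This gives $\mathcal N_p(P)\le C\mathcal N_Y(P)$.

For $k=r$, put $c(S)=|\partial_SP(p)|\prod_{i\in S}(1+|p_i|)^2$. Let $\omega_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean zero, and all their higher moments exceed $1$. Term by term, the absolute value of the integral is at most

$$\mathbb E_\omega\Big(\sum_Sc(S)\omega_S\Big)^r\le C\Big(\sum_Sc(S)^2\Big)^{r/2}.$$

By Minkowski's inequality and tameness, the mean over $u$ is at most $C\mathcal N_p(P)^r$. Together with (9), this proves the lemma. ∎

Define the positive weights $L_\lambda=\prod_i(1+\lambda a_ig_i)$.

**Lemma 3.** *Fix finitely many values of $\lambda$. W.h.p., for every $P$ of degree at most $d$ with $\max_\sigma\|P(y^\sigma)\|=1$, there is a polynomial $\Psi$ in one variable, of degree at most $d$, such that*

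$$\mathbb E\,P(y^\sigma)L_\lambda=\Psi(\sigma+\lambda)+o(1)$$

*for both $\sigma$ and all these $\lambda$. The error is uniform in $P$.*

*Proof.* By (5) with radius $N^{-1/2}$, for bounded $k$ the Fourier coefficients of $\delta$ at level $k$ are $O(n^{-(k+1)/2})$. Since $\chi\delta=\pm\delta$, the same holds at level $N-k$. So $\|\delta^\flat\|\le Cn^{-1/2}$. Lemma 2, (7) and (8) now give

$$\mathcal N_{\eta^\flat}(P)\le n^{o(1)},\qquad\|P\|_*\le Cn^{2d}.$$

Put $f=\sigma\delta+\lambda\eta g$. Since $\delta g=0$, we have $y^\sigma_i(1+\lambda a_ig_i)=\eta_i+a_if_i$. Therefore

$$\mathbb E\,P(y^\sigma)L_\lambda=\sum_{A\cap B=\emptyset}a_{A\cup B}\lambda^{|B|}\,\mathbb E\,f_A\,g_B\,Q_{A,B}(\eta),\qquad Q_{A,B}=\sum_{S\supseteq A,\ S\cap B=\emptyset}\hat P(S)y_{S\setminus A}.\tag{10}$$

*Step 1: remove large $B$.* Fix a monomial $y_S$ and a set $A\subseteq S$. By (4) and orthogonality of the signs $a_B$, the sum over $|B|>30d$ has second moment at most

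$$C\,\mathbb E\sum_{j>30d}(\lambda^2m|K_g|)^j/j!\,.$$

For $|\rho|\le n^{-1/4}$, Lemma 1 gives $m|K_g|\le n^{-1/2+o(1)}$. The complementary event has probability at most $2e^{-\sqrt n/3}$, and the series is always at most $e^{C\alpha}$. So the second moment is at most $n^{-10d}$. W.h.p. all $O(n^{2d})$ such sums are at most $n^{-2d-1}$ in absolute value, and their total contribution is $o(1)$. In the remaining terms, (6) replaces $f,g,\eta$ by $f^\flat,g^\flat,\eta^\flat$.

*Step 2: count dimensions.* Let $\delta^{\rm lo}$ and $\delta^{\rm hi}$ be the parts of $\delta$ below level $d$ and above level $N-d$. The definition of $g$ gives

$$f^\flat=f^\circ+f',\qquad f^\circ=(\sigma+\lambda)\delta^{\rm lo}+\sigma\delta^{\rm hi},$$

where $f'$ has gap $d$. The profiles $f^\circ,f',g^\flat$ have norms $O(n^{-1/2})$.

Expand $f^\flat_A$, and consider a term containing at least one factor $f'$ or $g^\flat$. With $J=A\cup B$, it has the form $a_J\Lambda(P)$, where

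$$\Lambda(P)=\lambda^{|B|}\,\mathbb E\,G\,Q_{A,B}(\eta^\flat)$$

and $G$ is a product of profiles on the rows in $J$. Since $Q_{A,B}=\sum_{I\subseteq B}(-y)_I\partial_{A\cup I}P$, the function $Q_{A,B}(\eta^\flat)$ has norm at most $C\mathcal N_{\eta^\flat}(P)$. It lies in a space of dimension at most $Cm^{d-|A|}$ determined by the rows outside $J$. Let $\Pi$ be the orthogonal projection onto this space. The norm of $\Lambda$ dual to $\mathcal N_{\eta^\flat}$ is then at most $C\|\Pi G\|$.

The second moment operator of $G$, averaged over the rows in $J$, has as its kernel the product of the profile kernels. One of these profiles has gap at least $d-|A|+1$. By (3), the Hilbert–Schmidt norm of the operator is at most $Cn^{-|J|-(d-|A|+1)/2}$. Since $\Pi$ and $G$ are independent, Cauchy–Schwarz for the trace gives

$$\mathbb E_W\|\Pi G\|^2\le Cm^{(d-|A|)/2}\,n^{-|J|-(d-|A|+1)/2}=n^{-|J|-1/2+o(1)}.$$

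Neither the Hilbert norm $\mathcal N_{\eta^\flat}$ nor $\Lambda$ depends on $a$. Averaging over $a$ therefore removes cross terms with different $J$. Each $J$ carries a bounded number of terms. So the sum of all these functionals has expected squared dual norm at most

$$\sum_{j\le31d}m^jn^{-j-1/2+o(1)}=n^{-1/2+o(1)}.$$

W.h.p. the sum is $o(1)$, uniformly in $P$. By Taylor's formula, what remains of (10) is $\mathbb EP(\eta^\flat+a\circ f^\circ)$.

*Step 3: remove parity.* The function $\eta(v)+v_n\delta(v)$ is symmetric in $v_1,\dots,v_n$. So the coefficients of $\eta$ at level $N-k$ equal those of $\delta$ at level $N-k-1$. For bounded $k$ these are $O(n^{-(k+2)/2})$. If $p$ denotes the part of $\eta$ below level $D$, it follows that $\|\eta^\flat-p\|\le C/n$.

By (7), replacing $\eta^\flat$ by $p$ costs $n^{o(1)}\sqrt m/n=o(1)$. We are left with

$$\mathbb EP\big(p+(\sigma+\lambda)\,a\circ\delta^{\rm lo}+\sigma\,a\circ\delta^{\rm hi}\big).$$

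A term with an odd number of factors $\delta^{\rm hi}$ is $\chi(u)$ times a polynomial of bounded degree, so its mean is zero. The last $\sigma$ can therefore be replaced by $1$. This defines $\Psi$. ∎

**Lower bound on the error in Theorem 1(a).** Let $\operatorname{sign}P$ have error $\varepsilon$ on the last bit. If $P$ vanishes on all codes, then $\varepsilon=1/2$. Otherwise normalize $P$ as in Lemma 3. Choose $d+1$ distinct points $\theta\in[-\nu,\nu]$, and use the values $\lambda=\theta\pm1$ and $\lambda=0$.

Since $|g|\le Cn^{-1/2}$, Taylor expansion gives

$$\mathbb E_W\mathbb E\,L_\lambda^{1+\nu}\le\exp\big((1+o(1))\,\nu(1+\nu)\lambda^2m\|g\|^2/2\big).$$

Markov's inequality, Hölder's inequality and Lemma 2 imply that w.h.p., for all $P$,

$$\mathbb E\,|P(y^\sigma)|L_\lambda1_{\mathcal E_\sigma}\le\Delta,\qquad \Delta=C\,\varepsilon^{\frac\nu{1+\nu}-\frac1r}\exp\Big(\big(\tfrac12\nu(1+\nu)^2(\kappa_d+\nu)+o(1)\big)\alpha\Big).$$

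Lemma 3 with $\lambda=\theta-\sigma$ gives $\sigma\Psi(\theta)\ge-\Delta-o(1)$ for both $\sigma$. So $|\Psi|\le\Delta+o(1)$ at $d+1$ fixed points. Interpolation gives $|\Psi(\pm1)|\le C\Delta+o(1)$. Now take $\lambda=0$:

$$\mathbb E|P(y^\sigma)|\le\sigma\Psi(\sigma)+2\Delta+o(1)\le C\Delta+o(1).$$

For the $\sigma$ with $\|P(y^\sigma)\|=1$, Lemma 2 and Hölder's inequality give $\mathbb E|P(y^\sigma)|\ge c$. Hence $\Delta$ is bounded away from zero. Take logarithms, and let $n\to\infty$, then $r\to\infty$, then $\nu\to0$. The result is $-\ln\varepsilon\le(\kappa_d/2+o(1))\alpha$. ∎

### 7.4 The growth of $\kappa_d$

Let $p_k$ be the orthonormal polynomials for the weight $\varphi$ on $(\tau,\infty)$, with recurrence

$$zp_k=c_{k+1}p_{k+1}+b_kp_k+c_kp_{k-1},\qquad c_k>0\quad(k\ge1).$$

Put $H^+_d=\sum_{k\le d}p_k(\tau)^2$. This is the maximum of $q(\tau)^2/\int_\tau^\infty q^2\varphi$ over $\deg q\le d$. Define $H_d^-$ in the same way for $(-\infty,\tau)$.

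The function in the denominator of (1) equals $U+V$ on one half-line and $U-V$ on the other. These two polynomials have degree at most $d$, and every pair of degree at most $d-1$ occurs. Therefore

$$\varphi(\tau)^2(H^+_{d-1}+H^-_{d-1})\le\kappa_d\le\varphi(\tau)^2(H^+_d+H^-_d).\tag{11}$$

Integrate the derivatives of $p_k^2\varphi$, $(z-\tau)p_k^2\varphi$ and $p_kp_{k-1}\varphi$ over $(\tau,\infty)$. The signs of $p_k(\tau)$ alternate, so we obtain

$$\varphi(\tau)p_k(\tau)^2=b_k,\qquad c_k^2+c_{k+1}^2+b_k^2-\tau b_k=2k+1,\qquad \sqrt{b_kb_{k-1}}=k/c_k-c_k.$$

Put $\xi_k=c_k^2/k$, which lies in $(0,1)$. Then

$$b_k^2/k=2-\xi_k-\xi_{k+1}+o(1),\qquad \xi_k\,b_kb_{k-1}/k=(1-\xi_k)^2.$$

Cauchy–Schwarz gives $c_k^2\le(b_k-\tau)(b_{k-1}-\tau)$, and hence $\limsup\xi_k\le1/2$. Let $\xi_+$ and $\xi_-$ be the upper and lower limits of $\xi_k$. Along subsequences attaining them,

$$(1-\xi_+)^2\ge2\xi_+(1-\xi_+),\qquad(1-\xi_-)^2\le2\xi_-(1-\xi_-).$$

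Thus $\xi_+\le1/3\le\xi_-$, and $b_k\sim2\sqrt{k/3}$. Summing gives $\varphi(\tau)H_d^+\sim\frac4{3\sqrt3}d^{3/2}$. By reflection the same holds for $H_d^-$. Now (11) proves Theorem 1(b). ∎

### 7.5 The lower bound for all inputs

Here constants depend only on $\tau$ and $\gamma$. It suffices to take $d=\lfloor n^\gamma\rfloor$. Fix the signs $a_i$ arbitrarily, and put

$$D=\lceil n^\gamma\ln n\rceil,\qquad T=n^{2/9},\qquad z=(s-t)/\sqrt N.$$

The *window* is the set $|z|\le T$. Define $\ell'(s)=n^{-4}/\beta(s)$ for $0<|z|\le T$, and $\ell'=0$ elsewhere. Put $\ell=1+\ell'$. This adds mass at most $n^{-3}$ to $\beta$, spread far into its tails. The added mass allows $D$ moments to be matched at a cost that does not grow with $D$.

**Lemma 4.** *There are profiles $g',g'',h$, supported on $0<|z|\le T$, with*

$$|g'|\le Cn^{-1/2},\qquad|g''|\le\ell'/2,\qquad|h|\le Cn^4\ell',$$

*such that, with $g=g'+g''$, the profiles $g$, $\delta-\eta g$, $h$ and $\eta h-1$ have gap $D$.*

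*Proof.* Let $\Gamma$ be the set of values $z\in(0,T]$ for which $s$ lies in one of its two classes modulo $4$. Its spacing is $4/\sqrt N$. For a polynomial $q(z)$ of degree less than $D$, put $M=\sum_\Gamma|q|$.

Markov's polynomial inequality [20] states that $\max|q'|\le\vartheta\max|q|$ on $[0,T]$, where $\vartheta=2D^2/T\le n^{-c}$. It follows that $\max|q|\le2M$, and then $|q^{(k)}|\le2M\vartheta^k$ on $[0,T]$ for all $k$.

Choose a constant $k$ with $\vartheta^k\le n^{-5}$. On $[0,1]$, the polynomial $q$ is within $2Mn^{-5}$ of its Taylor polynomial of degree less than $k$. At bounded degree, the value at $0$ is at most a constant times the mean absolute value on $\Gamma\cap(0,1]$. Also $\beta\asymp n^{-1/2}$ there. This proves the first of the inequalities

$$\beta_0|q(0)|\le\sum_\Gamma\big(Cn^{-1/2}\beta+\tfrac12n^{-4}\big)|q|,\qquad \mathbb E|q(z)|\le C\sum_\Gamma|q|.\tag{12}$$

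The second follows from the Taylor bound $|q(z)|\le2Me^{\vartheta|z|}$ for all real $z$. Both inequalities also hold with the negative side in place of the positive one.

By Hahn–Banach, a functional bounded by $\sum_\Gamma c(z)|q(z)|$ is represented on $\Gamma$ by coefficients of absolute value at most $c(z)$. Use the first inequality with the class $s\equiv t\pmod4$. It gives profiles $g_\pm$ on the two sides of $t$, with $\mathbb Eg_\pm q=\mathbb E\delta q$ and $|g_\pm|\le Cn^{-1/2}+\ell'/2$. Take $g=(g_+-g_-)/2$ and split it according to this bound. Since $\chi$ is constant on the class, both gap conditions follow.

For each class, the second inequality gives profiles $h_\pm$ on the two sides, supported in that class, with $\mathbb Eh_\pm q=\mathbb E1_{\rm class}\,q$ and $\beta|h_\pm|\le C$. Let $h$ be the sum of $(h_+-h_-)/2$ over the two classes. ∎

**Lemma 5.** *Let $F$ be supported in the window. Then*

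$$|K_F|\le C\|F\|_1^2\,e^{CT^2|\rho|}.$$

*If $F-b$ has gap $D$ for some constant $b$, then $\|K_{F-b}\|\le\|F\|_1^2\,(Cn^{-1/9})^{D/2}$.*

*Proof.* In the window $|s|\le2T\sqrt N$, and $T^4/N\to0$. Stirling's formula gives $\beta(s)\ge cN^{-1/2}e^{-s^2/2N}\ge e^{-CT^2}$.

Consider two inputs with overlap $\rho$, and the sums $s,s'$ that one random row assigns to them. The variables $(s\pm s')/2$ are independent sums of $N(1\pm\rho)/2$ signs. For $|\rho|\le1/2$, Stirling's formula bounds the probability of a pair $s,s'$ in the window by

$$\frac CN\exp\Big(-\frac{s^2+s'^2}{2N(1+|\rho|)}\Big)\le C\beta(s)\beta(s')e^{CT^2|\rho|}.$$

For $|\rho|>1/2$ the last bound follows from $\beta\ge e^{-CT^2}$. This proves the first claim.

For $D\le k\le T^2$, use (5) with radius $k/(T\sqrt N)$, together with $\binom Nk\ge(N/k)^k$. The coefficients of $F$ at levels $k$ and $N-k$ are at most $\|F\|_1(CT/\sqrt N)^k$ in absolute value. These levels contribute at most $\|F\|_1^4(CT^4/N)^k$ to $\|K_{F-b}\|^2$.

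For the remaining levels use (3) and $\|F\|^2\le\|F\|_1^2e^{CT^2}$. They contribute at most $\|F\|_1^4(CT^2/N)^{T^2}$. Since $T^4/N\le2n^{-1/9}$ and $T^2\ge D$, summation proves the second claim. ∎

Three kinds of profiles will occur.

- The *ordinary* profiles are $\ell$ and $\ell\pm g$.
- The *special* profiles are $(\eta\pm\delta)(\ell\mp g)$, $\eta\ell$, $h$, $\eta h$, $0$ and $1$.
- The *differences* are the four profiles of gap $D$ in Lemma 4.

**Lemma 6.** *Let $m\le cn^2$ with $c$ small. Assign a difference to one row, special profiles to at most $2d$ other rows, and ordinary profiles to the rest. Then*

$$\mathbb E_W\Big|\mathbb E\prod_iF^{(i)}_i\Big|\le n^{-D/40}.$$

*Proof.* Split each ordinary profile into a light part $1+bg'$ and a heavy part $\ell'+bg''$, where $b\in\{0,\pm1\}$. Both parts are nonnegative. A heavy part has mean at most $2n^{-3}$. A light part has mean $1+O(n^{-3})$, because $\mathbb Eg=0$.

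Levels $0,1,N-1,N$ of $g'$ are opposite to those of $g''$, so they have total squared norm $O(n^{-5})$. By Lemma 1, the kernel of a light part is at most $1+Cn^{-1}(\rho^2+1/N)$ in absolute value. For small $c$, any product of at most $m$ such kernels is bounded by $Ce^{N\rho^2/16}$.

A special profile is bounded in absolute value by a constant plus a function in the window with $L^1$ norm $O(n)$. By Lemma 5, its kernel is bounded by $n^{C}e^{CT^2|\rho|}$.

Expand the product according to the set of heavy rows. There are at most $m^j$ terms with $j$ heavy rows. By independence of the rows, the terms with $j>D$ contribute at most

$$n^{O(d)}\sum_{j>D}(2mn^{-3})^j\le n^{O(d)}(2/n)^D.$$

For a term with $j\le D$, use (4), Cauchy–Schwarz and Lemma 5. Its second moment is at most

$$n^{O(d)}\,(Cn^{-6})^j\,(Cn^{-1/9})^{D/2}\ \big\|\exp(CDT^2|\rho|+N\rho^2/16)\big\|.$$

The exponent inside the norm is at most $N\rho^2/8+CD^2T^4/N$. We have $\mathbb Ee^{N\rho^2/4}\le\sqrt2$, and $D^2T^4/N=o(D)$ because $\gamma<1/9$. So the norm is $e^{o(D)}$. Taking square roots and summing gives $n^{O(d)}(Cn^{-1/9})^{D/4}$. The lemma follows from $d=o(D)$. ∎

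**Proof of Theorem 2(a).** Put $L^\sigma=\prod_i(\ell_i-\sigma a_ig_i)$. These weights are positive because $|g|\le\ell/2$. For $b=\pm1$,

$$(\eta+b\delta)(\ell-bg)=\eta\ell+b(\delta-\eta g).$$

Expand $P$ into monomials. One row at a time, make the replacements

$$\ell-bg\to\ell,\qquad(\eta+b\delta)(\ell-bg)\to\eta\ell,\qquad h\to0,\qquad\eta h\to1.$$

Each error has the form in Lemma 6. Only $n^{O(d)}$ errors occur in the two formulas below, so Markov's inequality controls all of them together. W.h.p., for every $P$ of degree at most $d$ and every $|S|\le d$,

$$\mathbb E\,P(y^\sigma)L^\sigma=\mathbb E\,P(\eta)\prod_i\ell_i+O(n^{-D/50}\|P\|_*),\tag{13}$$

$$\mathbb E\,P(y^{+1})\,h_S\prod_{i\notin S}(\ell_i-a_ig_i)=\mathbb E\,\partial_SP(\eta)\prod_{i\notin S}\ell_i+O(n^{-D/50}\|P\|_*).\tag{14}$$

The zero polynomial has error $1/2$, so assume $P\ne0$. Choose $S$ maximizing $|\hat P(S)|(3m)^{|S|}$, and rescale so that $|\hat P(S)|=1$. Then

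$$\|P\|_*\le2(3m)^d,\qquad\sum_{S'\supsetneq S}|\hat P(S')|\le e^{1/3}-1<\tfrac12 .$$

So $\partial_SP(\eta)$ has constant sign and absolute value at least $1/2$. Since $\ell\ge1$, the right side of (14) has absolute value at least $1/3$. Using $|h|\le Cn^4(\ell\pm g)$, we obtain

$$\mathbb E\,|P(y^{+1})|L^{+1}\ge n^{-O(d)}.$$

The main term in (13) does not depend on $\sigma$. Subtracting the two cases gives

$$\sum_\sigma\mathbb E\,|P(y^\sigma)|L^\sigma-2\sum_\sigma\mathbb E\,|P(y^\sigma)|L^\sigma1_{\mathcal E_\sigma}=O(n^{-D/50}\|P\|_*).$$

Since $|P(y^\sigma)|\le\|P\|_*$ and $d=o(D)$, some $\sigma$ satisfies

$$\mathbb E\,L^\sigma1_{\mathcal E_\sigma}\ge n^{-O(d)}.\tag{15}$$

In particular, the decoder makes an error.

To bound the probability of error, write $L^\sigma=L'+L''$, where $L''$ collects the terms with more than $D$ heavy rows. As in Lemma 6, w.h.p. $\mathbb EL''\le n^{-D/2}$. Heavy parts are at most $e^{CT^2}$ and light parts are at least $1/2$. Hence

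$$L'\le e^{CDT^2}\prod_i(1-\sigma a_ig'_i).$$

Each factor of the product has second moment at most $1+C/n$. So w.h.p. $\|L'\|\le\exp(C\alpha+CDT^2)$. These events do not depend on $P$. Now (15) and Cauchy–Schwarz give

$$\Pr(\mathcal E_\sigma)\ge\exp(-C\alpha-CDT^2).$$

Since $DT^2=o(n^{5/9})$, the theorem follows. ∎
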